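# Existence and nonexistence of convergent oracle methods for equilibrium problems without pseudomonotonicity in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 47J20, 47J25, 90C60

**Keywords:** Equilibrium problem; Quasimonotone bifunction; Extragradient method; Oracle lower bound; Weak and strong convergence

**Abstract.** Rehman, Tan and Yao asked whether inertia and relaxation can make the extragradient method converge for equilibrium problems without monotonicity. Their theorems assume pseudomonotonicity. We drop that hypothesis and retain solvability, the Lipschitz-type condition, convex continuous sections and weak upper semicontinuity. We consider all methods that read finitely many sections $B(x,\cdot)$ of the bifunction per iteration. For a closed convex set $C$ in a separable Hilbert space, a method that converges weakly to a solution of every such problem exists if and only if $C$ is boundedly compact. For quasimonotone problems, one exists if and only if $C$ is boundedly compact or bounded. In the positive cases strong convergence is attainable. In the negative cases every randomized method fails with probability one on some Lipschitz variational inequality. For uniquely solvable problems on a bounded noncompact set, weak convergence is attainable and strong convergence is not. Two successive limits always suffice.

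## 1. Introduction

Throughout, $\mathcal H$ is a separable real Hilbert space and $C\subseteq\mathcal H$ is nonempty, closed and convex. Given $B:\mathcal H\times\mathcal H\to\mathbb R$ with $B(x,x)=0$ on $C$, the equilibrium problem asks for $x^*\in C$ such that
$$B(x^*,y)\ge 0\quad\text{for all }y\in C.\tag{EP}$$
We write $S$ for its solution set. The variational inequality of an operator $F$ corresponds to $B_F(x,y)=\langle F(x),y-x\rangle$.

The extragradient method for (EP) [1,2] is
$$y_k=\arg\min_{y\in C}\{\varpi B(x_k,y)+\tfrac12\|x_k-y\|^2\},\qquad x_{k+1}=\arg\min_{y\in C}\{\varpi B(y_k,y)+\tfrac12\|x_k-y\|^2\}.\tag{1}$$
Its analysis uses pseudomonotonicity and Mastroeni's condition [3]: for some $c_1,c_2>0$ and all $x,y,z\in C$,
$$B(x,z)\le B(x,y)+B(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{L-type}$$
Rehman, Tan and Yao [4] combine (1) with inertia, relaxation, a half-space step and adaptive step sizes. They ask whether such modifications can give weak and strong convergence without monotonicity. Their answer, Theorems 3.5 and 3.6 of [4], covers pseudomonotone bifunctions.

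Convergent methods are known beyond this class, for nonmonotone problems [5–7] and for quasimonotone ones [8]. They assume a solution of the Minty problem, that is, a point $z\in C$ with $B(y,z)\le0$ for all $y\in C$.

The familiar negative results do not rule out convergent methods. The lower bounds in [9,10] concern the cost of reaching a small residual. The example in [11] concerns gradient descent, and the topological obstructions in [12,13] concern continuous dynamics on a fixed state space. Neumann [14] classifies fixed point problems in Hilbert space by their computability, but for nonexpansive maps, where convergent methods exist. This leaves the following question.

*If pseudomonotonicity is weakened or removed from the hypotheses of [4], does any convergent method exist?*

We answer it for every $C$, for methods that read finitely many sections $B(x,\cdot)$ per iteration. Call $C$ *boundedly compact* if its bounded closed subsets are compact. The table gives the best convergence to a solution that one deterministic method can guarantee under the remaining hypotheses (Assumption 3.1). "None" means that even weak convergence is impossible. The pseudomonotone column is known.

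| Feasible set $C$ | Pseudomonotone | Quasimonotone | Unique solution | No further hypothesis |
|---|---|---|---|---|
| Boundedly compact | strong | strong | strong | strong |
| Bounded, not compact | strong | strong | weak, not strong | none |
| Neither bounded nor boundedly compact | strong | none | none | none |

Our contributions are the following.

1. We prove the negative entries (Theorem 3.8). In the quasimonotone and general columns, every randomized method fails almost surely on some problem. Thus no choice of inertia, relaxation or step sizes extends the theorems of [4], as stated for arbitrary $C$, even to quasimonotone problems.
2. The obstruction already occurs in unconstrained minimization on $\ell^2$. No first-order method converges weakly to a critical point of every coercive function with gradient $I-K$, where $K$ is completely continuous and $(1+\varepsilon)$-Lipschitz (Theorem 3.4). This holds for every $\varepsilon>0$ and fails for $\varepsilon=0$.
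3. We prove the positive entries, including strong convergence for quasimonotone problems on bounded sets without a Minty solution. We also show that two successive limits always suffice (Theorems 3.11–3.13). These methods use exhaustive search, and we make no claim about their efficiency.

Several ingredients come from elsewhere. Hiding coordinates along a chain is standard in oracle complexity [10,15]. Waiting for a method to commit and then changing the problem is Gold's argument [16]. Our use of density points to treat randomization follows the majority argument of Jockusch and Soare [17]. Successive limits are counted as in [18]. The quasimonotone method combines shrinking projections [6,7] with an alternative due to Aussel and Hadjisavvas [19].

Section 2 fixes the model. Section 3 proves the negative results and then the positive ones. Section 4 gives examples, and Section 5 concludes.

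## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $u^+=\max\{u,0\}$, and $[u]_a^b$ for the projection of $u\in\mathbb R$ onto $[a,b]$. A map is *completely continuous* if it takes weakly convergent sequences to sequences converging in norm to the image of the limit.

**Definition 2.1.** The bifunction $B$ is

(i) *pseudomonotone* if $B(x,y)\ge0$ implies $B(y,x)\le0$ for all $x,y\in C$;

(ii) *quasimonotone* if $B(x,y)>0$ implies $B(y,x)\le0$ for all $x,y\in C$.

**Definition 2.2.** An *oracle* is a map $\mathcal A$ defined on a separable Hilbert space. A *deterministic method* produces queries $q_1,q_2,\dots$ in that space and outputs $x_0,x_1,\dots$ in a separable Hilbert space. Here $q_{k+1}$ and $x_k$ are arbitrary functions of the answers $\mathcal A(q_1),\dots,\mathcal A(q_k)$.

A *randomized method* is a family of deterministic methods indexed by a seed $r$, uniformly distributed in $[0,1]$. For each oracle under consideration, $q_k$ and $x_k$ must be measurable in $r$.

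A *method for* (EP) may depend on $C$ and uses the oracle $x\mapsto B(x,\cdot)$, $x\in\mathcal H$.

One query returns a whole section, so it provides all values, subgradients and proximal points of that section. An algorithm with finitely many queries per iteration fits the definition by repeating its last output. This includes (1), both algorithms of [4], and their variants with linesearches or unlimited memory. Exact solution of a regularized equilibrium problem is not a query, although any finite inner iteration for it is allowed.

**Lemma 2.3** (KKM lemma [20]). *Let $d_1,\dots,d_k\in\mathcal H$, and let $L_1,\dots,L_k$ be closed sets. If $\operatorname{conv}\{d_i:i\in I\}\subseteq\bigcup_{i\in I}L_i$ for every nonempty $I\subseteq\{1,\dots,k\}$, then $\bigcap_iL_i\ne\emptyset$.*

## 3. Main results

We keep the labels of [4] and omit (F2), which is pseudomonotonicity. In (F4) we state continuity explicitly, so that the subproblems in (1) are solvable.

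**Assumption 3.1.**

- (F1) $S\neq\emptyset$.
- (F3) $B$ satisfies (L-type).
- (F4) $B(x,\cdot)$ is convex and continuous on $\mathcal H$ for every $x$.
- (F5) If $x_k\in C$ and $x_k\rightharpoonup x$, then $\limsup_kB(x_k,y)\le B(x,y)$ for all $y\in C$.

**Remark 3.2.** If $F$ is $L$-Lipschitz, then $B_F$ satisfies (F4), and it satisfies (F3) with $c_1=c_2=L/2$. Suppose also that $F$ is the sum of a bounded positive semidefinite linear operator and a completely continuous map. Then (F5) holds, because a continuous convex quadratic form is weakly lower semicontinuous.

We build the hard problems in $X=\ell^2\oplus\ell^2$, with points $\xi=(s,t)$. Let $\Delta\subset X$ consist of the points whose coordinates are nonnegative and have sum at most $5$.

A *chain* is a finite (possibly empty) or infinite sequence $\omega=((n_j,i_j))_{j\ge1}$ of pairs of integers with $1\le n_1<n_2<\cdots$ and $i_j\ge0$. We call $j$ a *level* and $i_j$ its *color*. Its *rank* $m_j$ is the number of levels $l\le j$ of color $i_j$. Let $M_i\in\{0,1,\dots,\infty\}$ be the total number of levels of color $i$, and let $\omega|J$ consist of the first $J$ levels.

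For a fixed $\alpha\in(0,1]$, put
$$\delta_0=1,\qquad \delta_j=2^{-i_j-m_j},\qquad \eta_j=\tfrac12\min\{\alpha\delta_{j-1}^3,\ \delta_j\}.\tag{2}$$
Then $\delta_j\le1/2$ for $j\ge1$, and $\sum_{j\ge1}\delta_j\le2$. A point $\xi$ *touches* level $j$ if $s_{n_j}>\eta_j$. A family of oracles $\mathcal A_\omega$ on $X$, indexed by chains, is *local* if, for every level $J$ of $\omega$,
$$\mathcal A_\omega(\xi)=\mathcal A_{\omega|J}(\xi)\quad\text{whenever $\xi$ touches no level $j\ge J$ of $\omega$.}$$

In our problems the numbers $M_i$ determine where the solutions lie. The next lemma shows that a method cannot follow them. Given open sets $O_{i,m}$ ($i\ge1$, $m\ge0$) in the output space, say that a sequence $\{x_k\}$ *passes test $i$* in either of these cases:

- $M_i<\infty$, and $x_k\in O_{i,M_i}$ for all large $k$.
- $M_i=\infty$, and there is $N$ such that, for each $m\ge N$, the set $\{x_k:k\ge N\}$ misses at least one of $O_{i,m}$ and $O_{i,m+1}$.

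**Lemma 3.3.** *Let a local family, a randomized method and sets $O_{i,m}$ be given. There is an infinite chain $\omega$ such that the outputs on $\mathcal A_\omega$ pass test $1$ with probability at most $2/3$, and pass all tests simultaneously with probability zero.*

**Proof.** Write $q_k[\omega]$ and $x_k[\omega]$ for the queries and outputs on $\mathcal A_\omega$. Enumerate the dyadic subintervals of $[0,1]$ as $D_1=[0,1],D_2,\dots$. Let $\iota(0),\iota(1),\dots$ be a sequence of positive integers taking every value infinitely often.

Suppose that $\omega|j$ has been chosen, where $j\ge0$. Put $\hat x_j=x_{\lfloor j/2\rfloor}[\omega|j]$ and $i=\iota(j)$. Let $m$ be the number of levels of color $i$ in $\omega|j$. Give level $j+1$ the color $i$ if
$$\mathbb P(\hat x_j\in O_{i,m}\mid r\in D_i)>2/3,\tag{3}$$
and the color $0$ otherwise. This determines $\eta_{j+1}>0$.

Consider the finitely many random vectors $q_k[\omega|l]$ with $k\le j+1$ and $l\le j$. For every seed, their coordinates $s_n$ tend to zero as $n\to\infty$. Choose $n_{j+1}$, larger than the earlier indices, so that with probability at least $1-2^{-j}$ none of them touches level $j+1$. This defines $\omega$.

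**Claim 1:** *Almost surely, $\hat x_j=x_{\lfloor j/2\rfloor}[\omega]$ for all large $j$.*

By the Borel–Cantelli lemma, for almost every seed there is $J\ge1$ such that
$$q_k[\omega|l]\text{ does not touch level }j\quad\text{if } j\ge J,\ k\le j,\ l<j.\tag{4}$$
We show by induction on $k$ that the runs on $\omega$ and on all $\omega|l$ with $l\ge J+k$ receive the same first $k$ answers. The case $k=0$ is empty. If the assertion holds for $k$, these runs have the same next query $q=q_{k+1}[\omega|(J+k)]$. By (4), $q$ touches no level $j\ge J+k+1$. Locality gives
$$\mathcal A_\omega(q)=\mathcal A_{\omega|(J+k+1)}(q)=\mathcal A_{\omega|l}(q)\qquad(l\ge J+k+1).$$
This completes the induction, and the claim follows for $j\ge2J$.

**Claim 2:** *Conditionally on $r\in D_i$, test $i$ is passed with probability at most $2/3$.*

Suppose that $M_i<\infty$. Then (3), with $m=M_i$, fails for all large $j$ with $\iota(j)=i$. By Claim 1, passing the test almost surely implies $\hat x_j\in O_{i,M_i}$ for all large $j$. Fatou's lemma gives the bound.

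Suppose that $M_i=\infty$. Let $j(m)+1$ be the level of color $i$ and rank $m+1$. By (3), each event
$$\{\hat x_{j(m)}\in O_{i,m}\ \text{ and }\ \hat x_{j(m+1)}\in O_{i,m+1}\}$$
has conditional probability at least $1/3$. Hence infinitely many of them occur with conditional probability at least $1/3$. In that case the test is almost surely failed, by Claim 1 and since $j(m)\to\infty$.

Claim 2 with $i=1$ is the first assertion. The set of seeds that pass all tests is measurable and has relative measure at most $2/3$ in every dyadic interval. By Lebesgue's density theorem it is null. ∎

Fix a nondecreasing $\Gamma\in C^2(\mathbb R)$ with $\Gamma=0$ on $(-\infty,1/2]$ and $\Gamma=1$ on $[1,\infty)$. For a chain, put
$$\gamma_0=1,\qquad\gamma_j(s)=\Gamma(s_{n_j}/\delta_j).$$
Both $\gamma_j$ and its gradient vanish at points that do not touch level $j$.

**Theorem 3.4.** *Let $\varepsilon\in(0,1]$. Consider any randomized method that uses values and gradients of a function $\Phi:X\to\mathbb R$. There is a coercive $C^1$ function $\Phi$, attaining its minimum, such that:*

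(i) *$\nabla\Phi=I-K$, where $K:X\to\Delta$ is completely continuous and $(1+\varepsilon)$-Lipschitz;*

(ii) *with probability one, the outputs do not converge weakly to a critical point of $\Phi$.*

**Proof.** For a chain $\omega$, define
$$\Theta_\omega(\xi)=\sum_{j}\delta_{j-1}^3\gamma_{j-1}(s)(1+\tanh s_{n_j})+\sum_{j:\,i_j\ge1}\delta_j^3\gamma_j(s)\bigl(1+(-1)^{m_j}\tanh t_{i_j}\bigr)+\sum_{i\ge1}\frac{8^{-i}}9\tanh t_i.$$
Each summand depends on at most two coordinates. The summand and its first and second partial derivatives are bounded by a constant times $\delta_{j-1}$, $\delta_j$ or $2^{-i}$, respectively. Hence there is $L_0\ge1$, depending only on $\Gamma$, such that $\nabla\Theta_\omega$ is $L_0$-Lipschitz and has $\ell^1$-norm at most $L_0$.

Take $\alpha=\varepsilon/L_0$ in (2), and set
$$\psi_\omega(\xi)=\sum_j\int_0^{s_{n_j}}[u-\eta_j]_0^{\delta_j}\,du+\sum_{i\ge1}\int_0^{t_i}[u]_{2^{-i}}^{2^{1-i}}\,du+\alpha\Theta_\omega(\xi).$$
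Let $K=\nabla\psi_\omega$ and $\Phi_\omega=\frac12\|\cdot\|^2-\psi_\omega$.

**Claim 1:** *For every chain, $\Phi_\omega$ is coercive, attains its minimum and satisfies* (i).

The gradient of the first two sums in $\psi_\omega$ acts coordinatewise. It is nonexpansive and has $\ell^1$-norm at most $4$. So $K$ is $(1+\varepsilon)$-Lipschitz and has $\ell^1$-norm at most $5$.

The coordinates $K_{s_n}$ with $n\notin\{n_j\}$ vanish. Discarding nonnegative multiples of $\Gamma'$, we get
$$K_{s_{n_j}}(\xi)\ge[s_{n_j}-\eta_j]_0^{\delta_j}+\alpha\delta_{j-1}^3\gamma_{j-1}(s)\operatorname{sech}^2s_{n_j}\ge0.\tag{5}$$
Moreover,
$$K_{t_i}(\xi)=[t_i]_{2^{-i}}^{2^{1-i}}+\alpha h_i(s)\operatorname{sech}^2t_i,\qquad h_i(s)=8^{-i}\Bigl(\frac19+\sum_{j:\,i_j=i}\bigl(-\tfrac18\bigr)^{m_j}\gamma_j(s)\Bigr).\tag{6}$$
Since $|h_i|\le2^{-i}$, these coordinates are nonnegative too. Thus $K(X)\subseteq\Delta$.

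Both $\psi_\omega$ and $K$ are series of continuous maps of finitely many coordinates, converging uniformly on bounded sets. Hence both are completely continuous. As $\psi_\omega$ is Lipschitz, $\Phi_\omega$ is coercive. It is weakly sequentially lower semicontinuous, so it attains its minimum.

**Claim 2:** *The oracles $(\Phi_\omega,\nabla\Phi_\omega)$ form a local family.*

Every summand of $\psi_\omega-\psi_{\omega|J}$ is an integral belonging to a level $j>J$, or has a factor $\gamma_j$ with $j\ge J$. It vanishes, together with its gradient, at a point that touches no level $j\ge J$.

**Claim 3:** *Let $O_{i,m}=\{t_i>2^{1-i}\}$ for even $m$ and $O_{i,m}=\{t_i<2^{-i}\}$ for odd $m$. If $M_i<\infty$, every critical point lies in $O_{i,M_i}$.*

Let $\xi=K(\xi)$. We show by induction that $\gamma_j(s)=1$ at every level. Suppose that $\gamma_{j-1}(s)=1$ and $u=s_{n_j}<\delta_j$. Then $0\le u\le1/2$, so $\operatorname{sech}^2u>1/2$. Now (5) and (2) give
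$$u>u-\eta_j+\tfrac12\alpha\delta_{j-1}^3\ge u,$$
a contradiction. Hence $s_{n_j}\ge\delta_j$ and $\gamma_j(s)=1$.

Summing the geometric series in (6) gives $h_i(s)=\frac19\,8^{-i}(-\frac18)^{M_i}$. So $t_i-[t_i]_{2^{-i}}^{2^{1-i}}$ is nonzero and has sign $(-1)^{M_i}$, which proves the claim.

A sequence converging weakly to a critical point passes every test. For $M_i<\infty$ this follows from Claim 3. For $M_i=\infty$ it follows because the coordinate $t_i$ converges. Lemma 3.3 now gives (ii). ∎

**Remark 3.5.** The constant in Theorem 3.4 is sharp. If $K$ is nonexpansive and has a fixed point, Halpern's iteration converges strongly to one [21]. The failure also persists despite compactness: since $K$ is completely continuous, every bounded sequence with $\nabla\Phi(x_k)\to0$ has a subsequence converging in norm to a critical point.

For uniquely solvable problems we use a second family. Index the coordinates of $t$ by pairs $(i,m)$ with $i\ge1$ and $m\ge0$, and take $\alpha=1$. For $m\le M_i$, let $\pi_{i,m}$ be the product of the $\gamma_j$ over the first $m$ levels of color $i$. In particular, $\pi_{i,0}=1$. Put $\pi_{i,m}=0$ for $m>M_i$. Define $K^\omega$ by
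$$K^\omega_{s_{n_j}}=\min\{\delta_j,\ (s_{n_j}-\eta_j)^++\delta_{j-1}^3\gamma_{j-1}(s)\},\qquad K^\omega_{t_{i,m}}=2^{-i}(\pi_{i,m}-\pi_{i,m+1}),\tag{7}$$
with all other coordinates zero. Let $W_0$ be the diagonal operator that fixes $s$ and multiplies $t_{i,m}$ by $4^{-i-m}$.

**Lemma 3.6.** *The maps $K^\omega$ form a local family and take values in $\Delta$. Each $W_0K^\omega$ is completely continuous and Lipschitz, with a constant independent of $\omega$. Each $K^\omega$ has exactly one fixed point. At that point, $t_{i,m}=2^{-i}$ if $m=M_i$, and $t_{i,m}=0$ otherwise.*

**Proof.** Suppose that $\xi$ touches no level $j\ge J$. Then $K^\omega_{s_{n_j}}(\xi)=0$ for $j>J$, and every product involving a level $j>J$ vanishes. This proves locality. The coordinates in (7) are nonnegative, and by telescoping their sum is at most $3$.

The $s$-part of $K^\omega$ is $(1+\|\Gamma'\|_\infty)$-Lipschitz. The product $\pi_{i,m}$ has Lipschitz constant at most $2^{i+m+1}\|\Gamma'\|_\infty$. So the $(i,m)$-coordinate of $W_0K^\omega$ has Lipschitz constant at most $6\cdot4^{-i}2^{-m}\|\Gamma'\|_\infty$, and these constants are summable. Each coordinate of $W_0K^\omega$ is a continuous function of finitely many coordinates, bounded by $\delta_j$ or $4^{-i-m}$. Complete continuity follows.

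If $\gamma_{j-1}(s)=1$, the second entry of the minimum in (7) exceeds $s_{n_j}$. The fixed point equation for this coordinate is then equivalent to $s_{n_j}=\delta_j$. By induction the equations for $s$ have exactly one solution, and all $\gamma_j$ equal $1$ there. Then (7) gives the stated $t$. ∎

The next lemma moves both families into an arbitrary feasible set that is not boundedly compact.

**Lemma 3.7.** *Suppose that $C$ is not boundedly compact. There are $p\in C$, $\rho>0$ and bounded linear maps $U:X\to\mathcal H$ and $V:\mathcal H\to X$ such that $VU=I$, the map $\Pi=I-UV$ is an orthogonal projection, and $p+\rho U\Delta\subseteq C$.*

*Let $W\in\{I,W_0\}$, and let $K:X\to\Delta$ be such that $WK$ is Lipschitz and completely continuous. Put*
$$\xi(x)=\rho^{-1}V(x-p),\qquad F(x)=\rho V^*W\bigl(\xi(x)-K(\xi(x))\bigr)+\Pi(x-p).\tag{8}$$
*Then $B_F$ satisfies Assumption 3.1, and $S=F^{-1}(0)=p+\rho U(\operatorname{Fix}K)$.*

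**Proof.** Take a bounded sequence in $C$ with no norm convergent subsequence. After passing to a subsequence, $u_n\rightharpoonup p\in C$ and $\|u_n-p\|\ge5\rho>0$. The unit vectors $v_n=(u_n-p)/\|u_n-p\|$ tend weakly to zero, and $p+5\rho v_n\in C$. A further subsequence satisfies $\sum_{n\ne l}|\langle v_n,v_l\rangle|\le1/2$.

Let $U$ map the standard basis of $X$ bijectively onto the $v_n$. Then $\|U^*U-I\|\le1/2$, and we take $V=(U^*U)^{-1}U^*$. The inclusion $p+\rho U\Delta\subseteq C$ holds because $C$ is closed and convex.

Remark 3.2, with linear part $V^*WV+\Pi$, gives (F3)–(F5). For $x\in\mathcal H$, write $\xi=\xi(x)$ and $y=p+\rho UK(\xi)\in C$. Then
$$\langle F(x),y-x\rangle=-\rho^2\langle W(\xi-K(\xi)),\xi-K(\xi)\rangle-\|\Pi(x-p)\|^2.$$
If $x\in S$ or $F(x)=0$, it follows that $\xi=K(\xi)$ and $x=p+\rho U\xi$. Conversely, each such point lies in $C$ and is a zero of $F$.

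Finally, $K$ is weakly sequentially continuous, since it is bounded and each of its coordinates is weakly sequentially continuous. The convex set $\Delta$ is weakly compact and weakly metrizable. The Schauder–Tychonoff theorem gives a fixed point, so (F1) holds. ∎

**Theorem 3.8.** *Suppose that $C$ is not boundedly compact, and let a randomized method for* (EP) *be given. In each case below there is a Lipschitz variational inequality satisfying Assumption 3.1 with the stated properties.*

(i) *The operator is a gradient. With probability one, the outputs do not converge weakly to a solution.*

(ii) *The solution is unique. With probability one, the outputs do not converge strongly to it.*

(iii) *If $C$ is unbounded: the problem is quasimonotone. With probability one, the outputs do not converge weakly to a solution.*

(iv) *If $C$ is unbounded: the problem is quasimonotone and has a unique solution. The outputs converge weakly to it with probability at most $2/3$.*

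**Proof.** Fix $p,\rho,U,V$ from Lemma 3.7. They do not depend on the chain. By (8), one evaluation of $K$ determines a section $B_F(x,\cdot)$. So the given method can be simulated by a method that queries $K$.

(i) Take $W=I$, and apply Theorem 3.4 with $\varepsilon=1$ to the simulation with outputs $\xi(x_k)$. Weak convergence of $x_k$ to a solution would give weak convergence of $\xi(x_k)$ to a critical point of $\Phi$. The operator $F$ is the gradient of $\rho^2\Phi(\xi(x))+\frac12\|\Pi(x-p)\|^2$.

(ii) Take $W=W_0$ and $K=K^\omega$. Write $t_{i,m}(x)$ for the corresponding coordinate of $\xi(x)$, and put
$$O_{i,m}=\{x:t_{i,m}(x)>2^{-i-1}\}.$$
Let $z$ be the unique solution. If $M_i<\infty$, then $z\in O_{i,M_i}$. If $M_i=\infty$, then $t_{i,m}(z)=0$ for all $m$, so one ball around $z$ misses every $O_{i,m}$. Thus a sequence converging strongly to $z$ passes all tests, and Lemma 3.3 applies.

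(iii) By the uniform boundedness principle, there is $e\in\mathcal H$ with $\inf_C\langle e,\cdot\rangle=-\infty$. Let $g:\mathcal H\to[0,\infty)$ be Lipschitz and weakly sequentially continuous, and consider
$$B(x,y)=g(x)\langle e,y-x\rangle.\tag{9}$$
Remark 3.2 gives (F3)–(F5). If $B(x,y)>0$, then $\langle e,y-x\rangle>0$, and hence $B(y,x)\le0$. So $B$ is quasimonotone. By the choice of $e$, its solutions are exactly the zeros of $g$ in $C$.

Fix a compact injective linear operator $T$ on $\mathcal H$. For $F$ of the form used in (i), put $g(x)=\|TF(x)\|$. Since $F$ is Lipschitz and weakly sequentially continuous, $g$ is admissible in (9). It has the same zeros as $F$, and each value costs one evaluation of $K$. Apply Theorem 3.4 to this simulation as in (i).

(iv) Let $F$ and its zero $z$ be of the form used in (ii). Choose $w_m\in C$ with $\langle e,w_m\rangle\le-m$ for $m=0,1,\dots$, and put $w_\infty=p$. Let $\beta$ bound $|\langle e,\cdot\rangle|$ on $p+\rho U\Delta$. Define
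$$\sigma_m(v)=|t_{1,m}(v)-\tfrac12|\quad(m<\infty),\qquad\sigma_\infty(v)=\sum_{m\ge0}2^{-m}|t_{1,m}(v)|.$$
By Lemma 3.6, $\sigma_m(z)=0$ exactly when $m=M_1$. Put
$$g_m(v)=\|TF(v)\|+\sigma_m(v)+(|\langle e,v\rangle|-\beta)^+,\qquad g(x)=\min\Bigl\{1,\inf_{0\le m\le\infty}g_m(2x-w_m)\Bigr\}.$$
The $g_m$ are weakly sequentially continuous and have a common Lipschitz constant. For $x$ in a bounded set, the last summand of $g_m(2x-w_m)$ exceeds $1$ for all but finitely many $m$. Hence $g$ is admissible in (9), and each value costs finitely many evaluations of $K^\omega$. Its only zero is $\frac12(z+w_{M_1})\in C$.

Take $O_{i,m}=\{x:|\langle e,2x-w_m\rangle|<\beta+1\}$. These sets are weakly open. If $M_1<\infty$, the solution lies in $O_{1,M_1}$. A bounded sequence meets only finitely many $O_{1,m}$. Thus weak convergence to the solution implies that test $1$ is passed, and Lemma 3.3 gives the bound $2/3$. ∎

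For a deterministic method the probability in (iv) is zero. All Lipschitz constants in the proof are bounded independently of the method, so knowing $c_1$ and $c_2$ in advance does not help.

We turn to the positive results. For $x\in C$, one query determines the regularized gap
$$G(x)=\max_{y\in C}\{-B(x,y)-\tfrac12\|y-x\|^2\}\ge0.$$

**Lemma 3.9.** *Let Assumption 3.1 hold.*

(i) *If $x_k\in C$, $x_k\rightharpoonup z$ and $G(x_k)\to0$, then $z\in S$.*

(ii) *For each $z\in S$ there is $N$ such that $\min\{G(x),1\}\le N\|x-z\|$ for all $x\in C$.*

(iii) *If $z\in C$ and $B(y,z)\le c_2\|y-z\|^2$ for all $y\in C$ near $z$, then $z\in S$.*

**Proof.** (i) For $y\in C$ and $\lambda\in(0,1]$, convexity gives
$$\lambda B(x_k,y)\ge B(x_k,x_k+\lambda(y-x_k))\ge-G(x_k)-\tfrac{\lambda^2}2\|y-x_k\|^2.$$
Divide by $\lambda$, apply (F5), and let $\lambda\to0$.

(ii) Put $\lambda=\min\{1,1/(2c_2)\}$. For $x,y\in C$, apply (L-type) to $z$, $x$ and $x+\lambda(y-x)$. This gives
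$$0\le B(z,x)+c_1\|x-z\|^2+\lambda\bigl(B(x,y)+\tfrac12\|y-x\|^2\bigr).$$
Hence $\lambda G(x)\le B(z,x)+c_1\|x-z\|^2$. The function $B(z,\cdot)$ is locally Lipschitz and vanishes at $z$, so (ii) follows.

(iii) Let $y\in C$ and $y_\lambda=z+\lambda(y-z)$. For small $\lambda>0$,
$$0=B(y_\lambda,y_\lambda)\le\lambda B(y_\lambda,y)+c_2\lambda^2\|y-z\|^2.$$
Divide by $\lambda$ and use (F5) as $\lambda\to0$. ∎

We also need a rule for selecting a point from a set. Fix a dense sequence $\{d_i\}$ in $C$. Let $\emptyset\ne A\subseteq C$ and $n\ge1$. A word $(\nu_1,\dots,\nu_l)$ of positive integers, with $l\le n$, is *admissible* if some *witness* $a\in A$ satisfies
$$\|a-d_{\nu_h}\|\le2^{-h}+2^{-n}\qquad(1\le h\le l).$$
By density, each admissible word extends to one of length $n$. Take the lexicographically first admissible word of length $n$, and put $\operatorname{sel}_n(A)=d_{\nu_n}$.

**Lemma 3.10.** *Let $A_n\subseteq C$ be nonempty. Suppose that $A_{n+1}\subseteq A_n$ and $\emptyset\ne Z\subseteq\overline{A_n}$ for all large $n$. Suppose also that $Z$ contains every weak subsequential limit of every sequence $a_n\in A_n$. Then $\operatorname{sel}_n(A_n)$ converges strongly to a point of $Z$.*

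**Proof.** Let $a_n$ be a witness of the word selected for $A_n$. We show by induction that each letter of this word is eventually constant.

Suppose that the first $l\ge0$ letters are eventually $\nu_1,\dots,\nu_l$. There is $z\in Z$ with $\|z-d_{\nu_h}\|\le2^{-h}$ for all $h\le l$. Indeed, for $l=0$ any point of $Z$ will do, and for $l\ge1$ we take a weak subsequential limit of the bounded sequence $\{a_n\}$.

Choose $\nu$ with $\|z-d_\nu\|\le2^{-l-1}$. Since $z\in\overline{A_n}$, the word $(\nu_1,\dots,\nu_l,\nu)$ is admissible for all large $n$. So the next letter is eventually at most $\nu$. It is eventually nondecreasing, because admissibility becomes more restrictive as $n$ grows. Hence it is eventually constant.

Consequently $\limsup_n\|a_n-d_{\nu_l}\|\le2^{-l}$ for every $l$. Thus $\{a_n\}$ is Cauchy, and its limit lies in $Z$. Finally, $\|a_n-\operatorname{sel}_n(A_n)\|\le2^{1-n}$. ∎

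> **Algorithm 1: Search in a boundedly compact set**
>
> 1. Take a closed, boundedly compact set $E\subseteq C$ and a dense sequence $\{b_i\}$ in $E$.
> 2. At iteration $k$, compute $G(b_k)$. For $N=1,2,\dots$, put
> $$Z_{N,k}=\{z\in E:\ \|z\|\le N,\ \ \min\{G(b_i),1\}\le N\|b_i-z\|\text{ for all }i\le k\}.$$
> 3. Let $N_k$ be the least $N$ with $Z_{N,k}\ne\emptyset$. Output $x_k=\operatorname{sel}_k(Z_{N_k,k})$.

**Theorem 3.11.** *Let Assumption 3.1 hold and $E\cap S\ne\emptyset$. Then Algorithm 1 converges strongly to a solution. In particular, this holds with $E=C$ when $C$ is boundedly compact.*

**Proof.** By Lemma 3.9(ii), a point of $E\cap S$ lies in $\bigcap_kZ_{N,k}$ for some $N$. So $N_k$ is well defined and bounded. It is nondecreasing, and therefore eventually equals some $N_*$.

The sets $Z_{N_*,k}$ are nonempty, compact and decreasing. Their intersection $Z$ is nonempty, and by compactness the hypotheses of Lemma 3.10 hold. If $z\in Z$, then $G$ tends to zero along any sequence of points $b_i$ tending to $z$. Hence $Z\subseteq S$ by Lemma 3.9(i). ∎

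> **Algorithm 2: Shrinking projections followed by a search**
>
> 1. At iteration $k$, query $d_k$ and put $C_k=\{y\in C:B(d_i,y)\le0\text{ for all }i\le k\}$.
> 2. If $C_k\ne\emptyset$, output its point $x_k$ of least norm and continue.
> 3. If $C_k=\emptyset$, switch permanently to Algorithm 1 with $E=\operatorname{conv}\{d_1,\dots,d_k\}$.

**Theorem 3.12.** *Let Assumption 3.1 hold. Suppose that $B$ is quasimonotone and $C$ is bounded, or that $B$ is pseudomonotone. Then Algorithm 2 converges strongly to a solution.*

**Proof.** Suppose first that every $C_k$ is nonempty. The sequence $\{x_k\}$ is bounded, since either $C$ is bounded or pseudomonotonicity gives $S\subseteq C_k$. The sets $C_k$ are closed, convex and decreasing, so
$$\|x_l-x_k\|^2\le\|x_l\|^2-\|x_k\|^2\qquad(l\ge k).$$
Hence $x_k\to z\in\bigcap_kC_k$. For $y\in C$, (L-type) and $B(d_i,z)\le0$ give
$$B(y,z)\le B(y,d_i)+c_1\|y-d_i\|^2+c_2\|d_i-z\|^2.$$
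Letting $d_i\to y$ and applying Lemma 3.9(iii), we obtain $z\in S$.

Suppose next that $C_k=\emptyset$. By Lemma 2.3, there are $I\subseteq\{1,\dots,k\}$ and $z\in\operatorname{conv}\{d_i:i\in I\}$ such that $B(d_i,z)>0$ for all $i\in I$. These inequalities persist when $z$ is replaced by a nearby $y\in C$. Quasimonotonicity gives $B(y,d_i)\le0$ for $i\in I$, and convexity gives $B(y,z)\le0$. By Lemma 3.9(iii), $z\in S\cap E$. Theorem 3.11 completes the proof. ∎

**Theorem 3.13.** *Let Assumption 3.1 hold, and query $d_1,d_2,\dots$ in order.*

(i) *Let $x_k$ be the first minimizer of $G$ among $d_1,\dots,d_k$. If $C$ is bounded and the solution is unique, then $x_k$ converges weakly to it.*

(ii) *For arbitrary $C$, there are points $x_{n,k}$, determined by the first $k$ answers, such that $\lim_n\lim_kx_{n,k}$ exists in norm and belongs to $S$.*

**Proof.** (i) By Lemma 3.9(ii) and density, $G(x_k)\to0$. The sequence is bounded, and by Lemma 3.9(i) its only weak subsequential limit is the solution.

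(ii) Put $A_{n,k}=\{d_i:i\le k,\ G(d_i)\le1/n\}$ and $A_n=\bigcup_kA_{n,k}$. Let $x_{n,k}=\operatorname{sel}_n(A_{n,k})$, or $x_{n,k}=d_1$ if that set is empty. By Lemma 3.9, the sets $A_n$ satisfy the hypotheses of Lemma 3.10 with $Z=S$. Once $A_{n,k}$ contains a witness of the word selected for $A_n$, we have $x_{n,k}=\operatorname{sel}_n(A_n)$. The conclusion follows. ∎

Theorems 3.8 and 3.11–3.13 give every entry of the table in Section 1.

## 4. Examples

A finite computation cannot test a statement about all methods, so we illustrate the results with examples.

**Example 4.1.** The image restoration model in [4] uses the compact box $[0,255]^D$. On this set, Algorithm 1 converges under Assumption 3.1 alone. The continuous counterpart is
$$C=\{x\in L^2([0,1]^2):0\le x\le255\}.$$
It is bounded but not compact, since ever finer checkerboards converge weakly, and not in norm, to a gray image. On this set quasimonotone problems admit a strongly convergent method. Uniquely solvable problems admit a weakly convergent method but no strongly convergent one. General problems admit neither.

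**Example 4.2.** The nonnegative cone of $L^2([0,1];\mathbb R^m)$ describes production plans over time in a Nash–Cournot model. It is neither bounded nor boundedly compact. Hence no method converges weakly to a solution of every quasimonotone problem on it that satisfies Assumption 3.1.

In contrast, $\{x\in\ell^2:x_1\ge0,\ |x_n|\le1/n\text{ for }n\ge2\}$ is boundedly compact. Theorem 3.11 applies, although this set is unbounded and infinite-dimensional.

**Example 4.3.** Take countably many deterministic methods. For instance, take both algorithms of [4] with countably many choices of parameters, subgradient selection rules and starting points. Running the $n$-th method with probability $2^{-n}$ defines a randomized method. If $C$ is not boundedly compact, Theorem 3.8(i) therefore gives a single problem on which all of them fail.

## 5. Conclusions

Under Assumption 3.1, and for methods that read finitely many sections per iteration, we determined the feasible sets on which pseudomonotonicity can be removed or weakened to quasimonotonicity. It can be removed exactly when $C$ is boundedly compact. It can be weakened exactly when $C$ is boundedly compact or bounded. In the remaining cases two successive limits are necessary and sufficient. We have not determined how the classification changes when exact solutions of regularized equilibrium problems are also available.
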